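# Oscillations of the Optimal Retention Level in Drawdown Control: Periodic versus Poissonian Inspection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer with a diffusion surplus is inspected at the epochs of a renewal process and may change its proportional reinsurance only then. It minimises the discounted number of inspections at which the drawdown exceeds $d$. We ask how far from monotone the optimal retention level can be. Suppose that the times between inspections are bounded away from zero and infinity, for instance constant, and that the reinsurer's loading is below an explicit threshold. Then, for large $d$, the optimal level performs a damped oscillation around an explicit constant and crosses it at least $cd$ times, where $c>0$. At the threshold, the reinsurance region splits into at least $cd$ bands. Under Poissonian inspection and below the threshold, the constant is crossed at most once outside two boundary layers of bounded width.

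Classification: MSC: Primary 91B05; secondary 93E20, 60K05, 91G05

## 1 Introduction

### 1.1 Problem Formulation

An insurer who wants to keep its drawdown below a level $d$ might expect a simple rule: the larger the drawdown, the more risk is retained. Under continuous monitoring this is correct, see [2], and [10] for a recent portfolio analogue. Dudziak and Schmidli [4] allow inspections and changes of the treaty only at the epochs of a renewal process. Their computed retention levels are increasing for Poissonian inspection, but not always for periodic inspection.

We show that this irregularity has no bound. If reinsurance is not too expensive, then for every inspection period the number of oscillations of the optimal level grows at least linearly in $d$. The same holds for all inspection laws satisfying (A1) and (A2) below, but it fails for Poissonian inspection away from the ends of $[0,d]$. The frequencies belong to an explicit discrete set. We do not determine which of its elements occur, and we prove no upper bound for the number of oscillations.

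In ruin theory, optimal strategies often converge to the maximiser of the adjustment coefficient, see [8]. Lemma 2.2 is of this type, and our subject is the manner of convergence. Expansions in complex roots are classical for linear renewal equations, see [3]. Closest in spirit are the solvency games of [1, 6], with finitely many integer-valued actions, where optimal strategies at large wealth are studied through characteristic roots.

Our equation is nonlinear and has infinitely many roots, whose coefficients depend on the unknown strategy. The main task is to show that these coefficients cannot all vanish. The plan of first proving that a superexponentially small solution is eventually zero comes from linear delay equations [7].

Let $W$ be a standard Brownian motion, and let $0=T_0<T_1<\cdots$ be an independent renewal process with generic interarrival time $T$. The safety loadings of insurer and reinsurer are $0<\eta<\theta$. Put $a=\theta-\eta$ and $\mu(b)=\theta b-a$. Under the retention level $b$, the surplus and the drawdown started in $z\ge0$ are
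$$X^b(t)=\mu(b)t+\sigma bW_t,\qquad \Delta^b_z(t)=\max\{z-X^b(t),\Delta_0^b(t)\},\tag{1.1}$$
where $\sigma>0$ and $\Delta_0^b(t)=\sup_{u\le t}X^b(u)-X^b(t)$. A level in $[0,1]$ is chosen at each $T_k$. For $r>0$, the value $v_d(z)$ is the infimum of $\mathbb E[\sum_{k\ge0}e^{-rT_k}\mathbf 1_{\{\Delta(T_k)>d\}}]$ over all adapted choices.

Let $\ell=\mathbb E[e^{-rT}]$. By [4, Lemma 2.1, Theorem 2.3], $v_d$ is increasing, $0\le v_d\le(1-\ell)^{-1}$, and
$$v_d(z)=\mathbf 1_{\{z>d\}}+\inf_{b\in[0,1]}Q_d(z,b),\qquad Q_d(z,b)=\mathbb E[e^{-rT}v_d(\Delta_z^b(T))].\tag{1.2}$$
We call $b$ *optimal at* $z$ if it attains the infimum. Such levels exist and yield an optimal strategy [4, Theorems 2.8, 2.9].

Define
$$\theta_c=\eta+\sqrt{\eta^2+2r\sigma^2},\qquad \beta=\min\Bigl\{1,\frac{2\theta a}{\theta^2+2r\sigma^2}\Bigr\},\qquad s=\sigma\beta .$$
Then $\beta<1$ if and only if $\theta<\theta_c$. Let $\gamma$ be the positive solution of $\frac12s^2\gamma^2-\mu(\beta)\gamma=r$, and put
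$$w_b(\kappa)=\tfrac12\sigma^2b^2(\gamma+\kappa)^2-\mu(b)(\gamma+\kappa)-r,\qquad \lambda(b)=w_b(0),\qquad w=w_\beta .$$
If $\theta\le\theta_c$, a direct calculation gives
$$\gamma=\frac{\theta}{\sigma^2\beta},\qquad\lambda(b)=\tfrac12\sigma^2\gamma^2(b-\beta)^2,\qquad w(\kappa)=a\kappa+\tfrac12s^2\kappa^2 .\tag{1.3}$$
If $\theta>\theta_c$, then $\gamma=\theta_c/\sigma^2$ and $\lambda'(1)=\gamma(\theta_c-\theta)<0$. In both cases $\lambda(\beta)=0$ and $\lambda>0$ on $[0,1]\setminus\{\beta\}$. Since $w_b$ is convex and $w_b(-\gamma)=-r$,
$$w_b(\kappa)\ge r\kappa/\gamma,\qquad \kappa\ge0,\ b\in[0,1].\tag{1.4}$$

With $M(x)=\mathbb E[e^{xT}]$, our conditions on the inspection law are the following.

- **(A1)** $\mathbb E[T^{-1/2}]<\infty$, and $\mathbb E[\exp(T^{1+\varepsilon})]<\infty$ for some $\varepsilon>0$.
- **(A2)** Either $T\ge t_0$ for a constant $t_0>0$, or the complex zeros of $1-M$ have bounded multiplicity.

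**Remark 1.1.** Under (A1), $M$ is entire of finite order, because $|x|T\le T^{1+\varepsilon}+|x|^{1+1/\varepsilon}$. Both conditions hold for every law with compact support in $(0,\infty)$. They also hold for the uniform law on $[0,t_1]$, since the non-zero solutions of $e^u=1+u$ are simple.

Section 2 treats the problem without reflection. Section 3 returns to the drawdown and contains the main result, Theorem 3.2. Condition (A1) is assumed in both sections. Poissonian and deterministic inspection are compared in Section 4, and the appendix proves a lemma from function theory. Constants $C$ may change from line to line but never depend on $d$.

## 2 Dynamic Programming without Reflection

### 2.1 First Results

Let $y=d-z$ be the distance to the critical area. Ignoring the reflection turns (1.2) into
$$V(y)=\mathbf 1_{\{y<0\}}+\inf_{b\in[0,1]}\mathbb E[e^{-rT}V(y+X^b(T))],\qquad y\in\mathbb R .$$
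The right-hand side is a contraction on the decreasing functions with values in $[0,(1-\ell)^{-1}]$. Let $V$ be its fixed point and $f(y)=e^{\gamma y}V(y)$.

**Lemma 2.1.** *There is $\delta>0$ such that $\delta\mathbf 1_{\{y\ge0\}}\le f(y)\le(1-\ell)^{-1}\min\{1,e^{\gamma y}\}$.*

*Proof.* We use $\mathbb E[e^{-rT-(\gamma+\kappa)X^b(T)}]=M(w_b(\kappa))$. Let $U(y)=e^{-\gamma y}/(1-\ell)$ and $D=\sup(V-U)<\infty$. For $y<0$ we have $V(y)\le U(y)$. For $y\ge0$,
$$V(y)-U(y)\le\mathbb E[e^{-rT}(V-U)(y+X^\beta(T))]\le\ell D .$$
Hence $D\le0$, which gives the upper bound.

Now let $U(y)=\delta e^{-\gamma y}(1+e^{-y}-\varepsilon e^{-2y})$. By (1.4), we can choose $\varepsilon\in(0,1]$ with $\varepsilon(M(w_b(2))-1)\le M(w_b(1))-1$ for all $b\in[0,1]$. Then $\mathbb E[e^{-rT}U(y+X^b(T))]\ge U(y)$ for all such $b$ and $y\ge0$. Choose $\delta$ so that $U\le1$. Then $U\le V$ on $(-\infty,0)$, and $U-V\le\ell\sup(U-V)$ on $[0,\infty)$. Thus $U\le V$. ∎

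For $b\in[0,2]$, a change of measure gives
$$K(y,b):=e^{\gamma y}\mathbb E[e^{-rT}V(y+X^b(T))]=\mathbb E\bigl[e^{\lambda(b)T}f(y-w_b'(0)T-\sigma bW_T)\bigr].\tag{2.1}$$
For $b\in I:=[\beta/2,2]$, this is a convolution $k_b*f(y)$. The kernel $k_b$ is a mixture of normal densities with $\int e^{\kappa x}k_b(x)\,dx=M(w_b(\kappa))$. Differentiation in $b$ multiplies these densities by polynomials in $\sqrt T$ and the standardised variable. So $b\mapsto k_b$ is smooth from $I$ to $L^1(e^{c|x|}dx)$ for every $c\ge0$.

The gain from deviating from $\beta$ is $g(y)=K(y,\beta)-\inf_{b\in[0,1]}K(y,b)\ge0$. In terms of $g$, the equation for $V$ becomes a renewal equation:
$$f=h+k_\beta*f,\qquad h(y)=e^{\gamma y}\mathbf 1_{\{y<0\}}-g(y).\tag{2.2}$$

**Lemma 2.2.** *The function $h$ is integrable and $\int h>0$. There is $c_0>0$ such that $f(y)\to c_0$ and $K(y,\cdot)\to c_0M(\lambda(\cdot))$ in $C^2(I)$ as $y\to\infty$. Moreover, there are $y_0,\delta_1>0$ such that for $y\ge y_0$*
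$$K(y,b)\ge K(y,\beta)+\delta_1\ \text{ on }[0,\beta/2],\qquad \partial_b^2K(y,b)\ge\delta_1\ \text{ on }I.\tag{2.3}$$

*Proof.* Let $S$ have density $k_\beta$, so that $\mathbb E[S]=w'(0)\mathbb E[T]>0$. Put $\bar k(x)=\mathbb P[S>x]-\mathbf 1_{\{x<0\}}$. Integrating (2.2) gives
$$\int_{-\infty}^yh(u)\,du=\mathbb E\int_{y-S}^yf(u)\,du=\bar k*f(y).$$
The right-hand side is bounded and $g\ge0$. Hence $h$ is integrable and $\bar k*f(y)\to\int h$.

The Fourier transform of $\bar k$ is $(M(w(i\omega))-1)/(i\omega)$, with value $\mathbb E[S]$ at zero. It has no real zeros, since $\operatorname{Re}w(i\omega)<0$ for $\omega\ne0$. By Wiener's Tauberian theorem [9, Chapter II], $u*f(y)\to c_0\int u$ for every $u\in L^1$, where $c_0=\int h/\mathbb E[S]$. As $f$ is bounded, this holds uniformly on compact subsets of $L^1$. We obtain the convergence in $C^2(I)$, and $\limsup f\le c_0$.

Let $c_-=\liminf_{y\to\infty}f(y)\ge\delta$. Fatou's lemma in (2.1) yields
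$$\liminf_{y\to\infty}\inf_{b\le\beta/2}K(y,b)\ge c_-M(\lambda(\beta/2))>c_- .$$
Since $f(y)=\inf_bK(y,b)$ for $y\ge0$, we get $c_-\ge\min\{c_0,c_-M(\lambda(\beta/2))\}$. This forces $c_-=c_0$ and proves the first inequality in (2.3). The second follows from $(M\circ\lambda)''\ge\sigma^2\gamma^2M'\circ\lambda>0$. ∎

### 2.2 The Marginal Cost of Retention

In this subsection $\theta\le\theta_c$. The preferred direction of deviation from $\beta$ is determined by the sign of
$$\varphi(y)=\partial_bK(y,\beta).$$
This function is continuous and tends to zero as $y\to\infty$. By (2.3),
$$|h(y)|=g(y)\le\varphi(y)^2/(2\delta_1),\qquad y\ge y_0.\tag{2.4}$$

Write $\hat u(\kappa)=\int e^{\kappa y}u(y)\,dy$. The functions $f$, $h$ and $\varphi$ are $O(\min\{1,e^{\gamma y}\})$, so their transforms exist for $-\gamma<\operatorname{Re}\kappa<0$. At $b=\beta$ we have $\partial_bw_b(\kappa)=\sigma^2\beta\kappa(\gamma+\kappa)$. Thus (2.2) gives
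$$\hat\varphi=R\,\hat h,\qquad R(\kappa)=\sigma^2\beta\kappa(\gamma+\kappa)\frac{M'(w(\kappa))}{1-M(w(\kappa))}.\tag{2.5}$$
Let $Z=\{\kappa:\operatorname{Re}\kappa>0,\ M(w(\kappa))=1\}$. This set contains no real number.

**Lemma 2.3.**

1. *The poles of $R$ in $\operatorname{Re}\kappa>-\gamma$ are exactly the points of $Z$. They are simple, and each vertical strip contains finitely many of them.*
2. *For $\xi>-\gamma$ and $|\omega|\ge C(1+|\xi|)$, we have $|R(\xi+i\omega)|\le C\omega^2\mathbb E[Te^{-s^2\omega^2T/4}]$. This bound is integrable in $\omega$ and vanishes at infinity.*
3. *There is $N$ such that every interval $[n,n+1]$, $n\ge2$, contains a $\xi$ with $\int|R(\xi+i\omega)|\,d\omega\le Cn^N$.*
4. *If the zeros of $1-M$ have bounded multiplicity, then $\sum_{\kappa\in Z}\operatorname{Re}\kappa/(1+|\kappa|^2)=\infty$.*

We defer the proof to the appendix. Put $\Lambda=c_0\sigma^2\gamma^2\mathbb E[T]$, which is the limit of $\partial_b^2K(y,\beta)$.

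**Theorem 2.4.** *Assume (A1), (A2) and $\theta\le\theta_c$. There are $\alpha>0$ and a function*
$$p(y)=\sum_{j=1}^mA_j\cos(\nu_jy+\vartheta_j),\qquad m\ge1,\quad A_j>0,\quad0<\nu_1<\dots<\nu_m,$$
*with $\alpha+i\nu_j\in Z$, such that $\varphi(y)=-\Lambda e^{-\alpha y}(p(y)+o(1))$ as $y\to\infty$.*

*Proof.* By (2.5) and Lemma 2.3, for $-\gamma<\xi<0$,
$$\varphi(y)=\frac1{2\pi i}\int_{\operatorname{Re}\kappa=\xi}e^{-\kappa y}R(\kappa)\hat h(\kappa)\,d\kappa.\tag{2.6}$$
Let $\alpha^*=\sup\{\xi\ge0:\varphi(y)=O(e^{-\xi y})\text{ as }y\to\infty\}$.

*Step 1: $\alpha^*>0$.* Choose $\varepsilon\in(0,\gamma)$ smaller than the real part of every point of $Z$. The inverse transform $\check R$ of $R$ is the same on all lines $\operatorname{Re}\kappa=\xi\in[-\varepsilon,\varepsilon]$. Hence $|\check R(x)|\le Ce^{-\varepsilon|x|}$, and (2.6) reads $\varphi=\check R*h$. By (2.4), for $y\ge y_1\ge y_0$,
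$$|\varphi(y)|\le Ce^{-\varepsilon(y-y_1)}+C\int_{y_1}^\infty e^{-\varepsilon|y-u|}\varphi(u)^2\,du .$$
The finite numbers $m_n=\sup_{y\ge y_1}e^{\varepsilon\min\{y,n\}/2}|\varphi(y)|$ therefore satisfy
$$m_n\le Ce^{\varepsilon y_1}+\frac{4C}{\varepsilon}\,m_n\sup_{u\ge y_1}|\varphi(u)| .$$
For large $y_1$, the last term is at most $m_n/2$. So $(m_n)$ is bounded and $\alpha^*\ge\varepsilon/2$.

*Step 2: $\alpha^*<\infty$.* Suppose not. By (2.4), $\hat\varphi$ and $\hat h$ are analytic in $\operatorname{Re}\kappa>-\gamma$, and (2.5) holds there. In particular, $\hat h$ vanishes on $Z$, and (2.6) holds on the lines from Lemma 2.3(3). The function
$$\Gamma(\xi)=e^{\xi y_0}+\sup_{y\ge0}e^{\xi y}|\varphi(y)|,\qquad\xi\ge0,$$
is finite and increasing. For $\operatorname{Re}\kappa=\xi\ge0$, (2.4) gives
$$|\hat h(\kappa)|\le e^{\xi y_0}\|h\|_1+C\int_{y_0}^\infty e^{-y}\bigl(e^{(\xi+1)y/2}\varphi(y)\bigr)^2dy\le C\,\Gamma\Bigl(\frac{\xi+1}2\Bigr)^2 .$$
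Insert this into (2.6), with $\xi\in[n,n+1]$ as in Lemma 2.3(3). We find
$$\Gamma(n)\le\Gamma(\xi)\le Cn^N\,\Gamma(n/2+1)^2 .$$
Thus $l_k=\log\Gamma(2^k+2)$ satisfies $l_k\le2l_{k-1}+Ck$ for $k\ge1$. It follows that $l_k\le2^ky_2$ for some $y_2\ge y_0$. Then $|\varphi(y)|\le\exp\{2^k(y_2-y)\}$ for all $k$ and $y\ge0$. Hence $\varphi$, and by (2.4) also $h$, vanishes on $(y_2,\infty)$.

Consequently $e^{-\kappa y_2}\hat h(\kappa)$ and $e^{-\kappa y_2}\hat\varphi(\kappa)$ are bounded and analytic on $\operatorname{Re}\kappa\ge0$. Neither is identically zero, because $\hat h(0)>0$ and $R(0)=-\theta/a$. Any such function $F$ satisfies [5, Chapter II]
$$\int\frac{\log|F(i\omega)|}{1+\omega^2}\,d\omega>-\infty,\qquad\sum_{F(\kappa)=0,\ \operatorname{Re}\kappa>0}\frac{\operatorname{Re}\kappa}{1+|\kappa|^2}<\infty .$$
If $T\ge t_0$, Lemma 2.3(2) gives $|\hat\varphi(i\omega)|\le C\omega^2e^{-s^2t_0\omega^2/4}$ for large $|\omega|$, contradicting the first property. If the multiplicities are bounded, Lemma 2.3(4) contradicts the second property for $\hat h$.

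*Step 3: the expansion.* By (2.4), $\hat h$ is analytic in $-\gamma<\operatorname{Re}\kappa<2\alpha^*$ and bounded on closed substrips. Move the line in (2.6) to some $\xi\in(\alpha^*,2\alpha^*)$ that is not the real part of a pole. Lemma 2.3 justifies this and gives
$$\varphi(y)=-\sum_{\kappa\in Z,\ \operatorname{Re}\kappa<\xi}\operatorname{Res}(R,\kappa)\,\hat h(\kappa)\,e^{-\kappa y}+O(e^{-\xi y}).$$
Since $\xi>\alpha^*$, some term of this finite sum is non-zero. Let $\alpha$ be the least real part among the non-zero terms. The corresponding roots are non-real and occur in conjugate pairs, with conjugate coefficients. Their sum has the asserted form. ∎

## 3 The Optimal Retention Level for the Drawdown

We first show that the reflection is negligible away from zero. Put $J_d(z,b)=e^{\gamma(d-z)}Q_d(z,b)$, where $Q_d$ is defined by (1.2) for all $b\in[0,2]$.

**Lemma 3.1.** *For $0\le z\le d$, the function $J_d(z,\cdot)-K(d-z,\cdot)$ is bounded by $Ce^{-\gamma z}$, both in the supremum norm on $[0,1]$ and in $C^2(I)$.*

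*Proof.* By (1.1) and Lemma 2.1,
$$0\le V(d-\Delta_z^b(T))-V(d-z+X^b(T))\le V(d-\Delta^b_0(T))\le Ce^{-\gamma d}e^{\gamma\Delta_0^b(T)} .$$
For $b\in[0,1]$ we have $\Delta_0^b(t)\le at+2\sigma\sup_{u\le t}|W_u|$. So $\mathbb E[e^{\gamma\Delta_0^b(T)}]\le C$ by (A1). With $D=\sup_{z\ge0}|v_d(z)-V(d-z)|$, we obtain for all $z\ge0$
$$\bigl|Q_d(z,b)-\mathbb E[e^{-rT}V(d-z+X^b(T))]\bigr|\le\ell D+Ce^{-\gamma d}.$$
The two dynamic programming equations now give $D\le\ell D+Ce^{-\gamma d}$. Hence $D\le Ce^{-\gamma d}$, and the first assertion follows. We also get $v_d(x)\le Ce^{\gamma(x-d)}$ for $x\ge0$.

Now let $b\in I$. The distribution of the drawdown [4, Lemma 2.4] can be written, for $x\ge0$, as $\mathbb P[\Delta_z^b(t)>x]=\mathbb P[z-X^b(t)>x]+\Psi_b(t,x)$, where
$$\Psi_b(t,x)=e^{-2x\mu(b)/(\sigma b)^2}\,\Phi\Bigl(\frac{\theta\sqrt t}\sigma-\Xi\Bigr),\qquad \Xi=\frac{x+z+at}{\sigma b\sqrt t},$$
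and $\Phi$ is the standard normal distribution function. With $\bar v(x)=v_d(\max\{x,0\})$, this yields
$$Q_d(z,b)=\mathbb E[e^{-rT}\bar v(z-X^b(T))]+\mathbb E\Bigl[e^{-rT}\int_{[0,\infty)}\Psi_b(T,x)\,d\bar v(x)\Bigr].\tag{3.1}$$
We have $|\bar v(x)-V(d-x)|\le Ce^{-\gamma d}$ on $\mathbb R$, and the discounted density of $X^b(T)$ is smooth in $b$ as an element of $L^1$. So the first term differs from $e^{-\gamma(d-z)}K(d-z,b)$ by at most $Ce^{-\gamma d}$ in $C^2(I)$.

For the second term, note that $\partial_b\Xi=-\Xi/b$ and $\Xi\ge x/(2\sigma\sqrt t)$. At the argument $\theta\sqrt t/\sigma-\Xi$, the functions $\Phi,\Phi',|\Phi''|$ are at most $Ce^{Ct-\Xi^2/8}$. Therefore, for $j\le2$,
$$|\partial_b^j\Psi_b(t,x)|\le Ce^{Cx+Ct-\Xi^2/16}\le Ce^{C't}e^{-2\gamma x}.$$
Finally, $\int e^{-2\gamma x}d\bar v(x)\le2\gamma\int_0^\infty e^{-2\gamma x}v_d(x)\,dx\le Ce^{-\gamma d}$ and $M(C')<\infty$. Multiplication by $e^{\gamma(d-z)}$ completes the proof. ∎

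**Theorem 3.2.** *Assume (A1). There is $L>0$, independent of $d$, such that the optimal level $b_d(z)$ is unique and continuous on $[L,d-L]$.*

1. *If $\theta>\theta_c$, then $b_d=1$ on $[L,d-L]$.*
2. *Let $\theta\le\theta_c$ and assume (A2). Then $b_d=\min\{1,\tilde b_d\}$ on $[L,d-L]$, where $\tilde b_d$ is continuous and*
$$\bigl|\tilde b_d(z)-\beta-e^{-\alpha(d-z)}p(d-z)\bigr|\le\epsilon(d-z)\,e^{-\alpha(d-z)}+Ce^{-\gamma z}.\tag{3.2}$$
*Here $\alpha$ and $p$ are as in Theorem 2.4, the function $\epsilon$ does not depend on $d$, and $\epsilon(y)\to0$ as $y\to\infty$.*
3. *Under the assumptions of (2), there are $c,d_0>0$ with the following property. For every $d\ge d_0$ there are $n\ge cd$ and points $L<z_1<\dots<z_{2n}<d-L$ such that $b_d(z_i)<\beta$ for odd $i$. For even $i$, we have $b_d(z_i)>\beta$ if $\theta<\theta_c$, and $b_d=1$ in a neighbourhood of $z_i$ if $\theta=\theta_c$.*

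*Proof.* Let $y=d-z$. By Lemma 3.1, if $L$ is large and $y,z\ge L$, then $J_d(z,\cdot)$ satisfies (2.3) with $\delta_1/2$ in place of $\delta_1$. So it has a unique minimiser over $[0,1]$, which lies in $[\beta/2,1]$. The minimiser is continuous in $z$, because $Q_d$ is jointly continuous for $b>0$.

If $\theta>\theta_c$, then $\partial_bK(y,1)\to c_0\mathbb E[T]\lambda'(1)<0$. Enlarging $L$ gives (1).

Let $\theta\le\theta_c$. Then $\partial_bJ_d(z,\beta)=\varphi(y)+O(e^{-\gamma z})$ is small for large $L$. Hence the minimiser $\tilde b_d(z)$ of $J_d(z,\cdot)$ over $I$ is an interior point. It is continuous in $z$, satisfies $\tilde b_d(z)-\beta=O(|\varphi(y)|+e^{-\gamma z})$, and $b_d=\min\{1,\tilde b_d\}$. The mean value theorem and Lemmas 2.2 and 3.1 give
$$\tilde b_d(z)-\beta=-\frac{\varphi(y)+O(e^{-\gamma z})}{\Lambda+o(1)+O(e^{-\gamma z})},$$
where $o(1)$ refers to $y\to\infty$, uniformly in $d$. The denominator is at least $\delta_1/2$. Thus Theorem 2.4 implies (3.2).

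The function $p$ is almost periodic, has mean zero and is not identically zero. So there are $\delta_2,l>0$ such that every interval of length $l$ contains a point with $p>\delta_2$ and a point with $p<-\delta_2$. If $L'>L$ is a large constant, the right-hand side of (3.2) is less than $\delta_2e^{-\alpha y}$ for
$$L'\le y\le\frac{\gamma d}{\alpha+\gamma}-L'.\tag{3.3}$$
Hence $\tilde b_d-\beta$ takes both signs on each subinterval of length $l$ in this range. This proves (3). ∎

The occurrence of many bands is not confined to the single price $\theta_c$.

**Corollary 3.3.** *Assume (A1) and (A2). For every $n$ there are $d$, points $z_1<\dots<z_{2n}<d$ and an open interval around $\theta_c$ such that, for all $\theta$ in this interval, $b=1$ is the only optimal level at $z_i$ for even $i$ and is not optimal at $z_i$ for odd $i$.*

*Proof.* Take $d$ and the $z_i$ from Theorem 3.2(3) for $\theta=\theta_c$. Let $\theta_k\to\theta_c$, with corresponding functions $v^{(k)}$ and $Q^{(k)}$.

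We claim that $v^{(k)}\to v_d$ at the continuity points of $v_d$ in $(0,\infty)$. By Helly's theorem it suffices to identify each subsequential pointwise limit $u$. Let $\mathcal N$ be the countable set of all $x-a(t_1+\dots+t_j)$, where $j\ge0$, the $t_i$ are atoms of $T$, and $x$ is zero or a discontinuity of $u$. For $z\notin\mathcal N$ and $b\in[0,1]$, we have $\Delta_z^b(T)\notin\mathcal N$ almost surely.

Since the $v^{(k)}$ are increasing, bounded convergence shows that $Q^{(k)}(z,b_k)\to\mathbb E[e^{-rT}u(\Delta_z^b(T))]$ along the subsequence whenever $b_k\to b$. So the convergence is uniform in $b$, and $u$ solves (1.2) off $\mathcal N$. Hence $\sup_{z\notin\mathcal N}|u-v_d|\le\ell\sup_{z\notin\mathcal N}|u-v_d|$, which proves the claim.

Move the $z_i$ slightly so that they avoid the set $\mathcal N$ belonging to $v_d$. Then $Q^{(k)}(z_i,\cdot)\to Q_d(z_i,\cdot)$ uniformly on $[0,1]$. By (3.1), the second derivatives on $[1/2,1]$ are bounded uniformly in $k$. Thus the first derivatives also converge uniformly there.

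For odd $i$, we have $\partial_bQ_d(z_i,1)>0$. For even $i$, we have $\partial_bQ_d(z_i,\cdot)<0$ on $[1/2,1]$ and $\inf_{b\le1/2}Q_d(z_i,b)>Q_d(z_i,1)$. These inequalities persist for large $k$. ∎

## 4 Two Inspection Schemes

### 4.1 Poissonian Inspection

Let $T$ be exponential with rate $\rho$. Then (A1) fails, and $M(x)=\rho/(\rho-x)$ equals one only at zero.

**Theorem 4.1.** *Let $T$ be exponential and $\theta<\theta_c$. For every $d$, there is at most one $z\in[0,d]$ at which $\beta$ is optimal. Moreover, there is $L$, independent of $d$, such that the optimal level is unique and continuous on $[L,d-L]$. In particular, it crosses $\beta$ at most once on this interval.*

*Proof.* Put $q=r+\rho$, $\zeta_b=(\mu(b)^2+2q\sigma^2b^2)^{1/2}$ and $u_b=Q_d(\cdot,b)>0$. The discounted density of $X^b(T)$ is at most $\rho/\zeta_b\le C$, see [4, Section 4.1.1]. By (1.1), for $z'>z$,
$$0\le u_b(z')-u_b(z)\le\mathbb E\bigl[e^{-rT}\bigl(\bar v(z'-X^b(T))-\bar v(z-X^b(T))\bigr)\bigr]\le C(z'-z).$$
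Hence $v_d$ is continuous on $[0,d]$.

Let $\mathcal A_bu=\frac12\sigma^2b^2u''-\mu(b)u'$ and $G_bF(z)=\mathbb E\int_0^\infty e^{-qt}F(\Delta_z^b(t))\,dt$. Since $u_b=\rho G_bv_d$,
$$(\mathcal A_b-r)u_b=\rho(u_b-v_d)\ge0\quad\text{on }[0,d].\tag{4.1}$$
Here $u_0\in C^1[0,d]$, while $u_b\in C^2[0,d]$ and $u_b'(0)=0$ for $b>0$.

*Step 1: $e^{-\gamma z}v_d(z)$ is decreasing on $[0,d]$.* Let $\gamma_1>\gamma$ and $x\le d$. Suppose that $e^{-\gamma_1z}v_d(z)$ attains its minimum over $[0,x]$ at $z_0<x$, and let $b$ be optimal at $z_0$. Then $e^{-\gamma_1z}u_b(z)$ is also minimal at $z_0$.

If $z_0>0$, then at this point $u_b'=\gamma_1u_b$ and, for $b>0$, $u_b''\ge\gamma_1^2u_b$. If $z_0=0$, then $u_b'(0)\ge\gamma_1u_b(0)>0$, which forces $b=0$. In each case (1.4) gives
$$(\mathcal A_b-r)u_b(z_0)\ge w_b(\gamma_1-\gamma)u_b(z_0)>0 .$$
This contradicts (4.1), because $u_b(z_0)=v_d(z_0)$. So the minimum is attained at $x$. Now let $\gamma_1\downarrow\gamma$.

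*Step 2: $\beta$ is optimal at most once.* Suppose that it is optimal at $z_1<z_2\le d$. Let $u=u_\beta$, $\chi=u'-\gamma u$ and $\gamma'=2r/(s^2\gamma)$. By Step 1, $e^{-\gamma z}u(z)$ is minimal over $[0,z_2]$ at $z_2$, so $\chi(z_2)\le0$. Equation (4.1) says that $\frac12s^2(\chi'+\gamma'\chi)\ge0$. Hence $\chi\le0$ and $\chi'\ge-\gamma'\chi\ge0$ on $[0,z_2]$. Since $\chi(0)=-\gamma u(0)<0$, we have $\chi'>0$ near zero.

The derivatives $u'$ and $u''$ are bounded on $[0,\infty)$. Itô's formula therefore gives $u_b-u=G_b(\mathcal A_b-\mathcal A_\beta)u$. Dividing by $b-\beta$ and using (1.3), we obtain
$$\psi:=\partial_bu_b|_{b=\beta}=G_\beta(\sigma^2\beta u''-\theta u')=\sigma^2\beta\,G_\beta\chi' .$$
Let $\tau$ be the first time at which $\Delta^\beta_{z_1}$ hits $z_2$. By the strong Markov property,
$$\psi(z_1)=\sigma^2\beta\,\mathbb E\int_0^\tau e^{-qt}\chi'(\Delta^\beta_{z_1}(t))\,dt+\mathbb E[e^{-q\tau}]\,\psi(z_2).$$
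The first term on the right is positive. But $\psi(z_1)=\psi(z_2)=0$, because $0<\beta<1$. This is a contradiction.

*Step 3: uniqueness and continuity.* Put $f_d(z)=e^{\gamma(d-z)}v_d(z)$. The increasing function $U(z)=\gamma'e^{\gamma z}+\gamma e^{-\gamma'z}$ satisfies $\mathcal A_\beta U=rU$ and $U'(0)=0$. The comparison argument of Lemma 2.1 gives $v_d\le U/((1-\ell)U(d))$, so $f_d\le C$. On $[0,d]$, Step 1 shows that $f_d$ is decreasing and
$$f_d\ge v_d(d)\ge\mathbb E[e^{-rT}\Phi(-\theta\sqrt T/\sigma)]>0 .$$

Let $\gamma_b^\pm=(\zeta_b\pm\mu(b))/(\sigma b)^2$. Since $\gamma_\beta^+>\gamma$, we have $\gamma_b^+>\gamma$ on a compact interval $I_0\subset(0,1)$ with $\beta$ in its interior. For $b\in I_0$, the kernel computed in [4, Section 4.1.1] gives
$$J_d(z,b)=\int_{-z}^\infty f_d(z+x)k_b(x)\,dx+c(b)\,e^{-(\gamma+\gamma_b^-)z}\int_0^\infty e^{(\gamma-\gamma_b^+)x}f_d(x)\,dx .$$
Here $c(\cdot)$ is smooth, and $k_b(x)=\rho\zeta_b^{-1}e^{\gamma x}\min\{e^{-\gamma_b^+x},e^{\gamma_b^-x}\}$ is smooth from $I_0$ to $L^1$, with integral $M(\lambda(b))$. The second term is $O(e^{-\gamma z})$ in $C^2(I_0)$.

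Let $z_n\to\infty$ and $d_n-z_n\to\infty$. Along a subsequence, $f_{d_n}(z_n+\cdot)$ converges pointwise to a bounded, positive, decreasing function $F$. From $f_d\le J_d(\cdot,\beta)$ on $[0,d]$ we get $F(x)\le\mathbb E[F(x+S)]$, where $S$ has density $k_\beta$ and mean $a/\rho>0$. Integration over $x$ gives $\mathbb E[S](F(\infty)-F(-\infty))\ge0$. So $F$ is a constant $c_1>0$, and the convergence is locally uniform.

It follows that $J_{d_n}(z_n,\cdot)\to c_1M(\lambda(\cdot))$ in $C^2(I_0)$, and this limit has a positive second derivative. By (1.1), the change of measure in (2.1) and Fatou's lemma,
$$\liminf_n\inf_{b\in[0,1]\setminus I_0}J_{d_n}(z_n,b)>c_1 .$$
Thus the minimiser is eventually unique and lies in $I_0$. As the sequence was arbitrary, this holds on $[L,d-L]$ for some $L$ and all $d$. Continuity follows as in Theorem 3.2. ∎

**Remark 4.2.** An exponential law conditioned on an interval $[t_0,t_1]\subset(0,\infty)$ satisfies (A1) and (A2). So, for $\theta<\theta_c$, there are laws arbitrarily close to the exponential one in total variation for which the number of crossings tends to infinity with $d$.

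### 4.2 Deterministic Inspection

Let $T$ be constant. Then $M(x)=e^{xT}$, and $Z$ consists of the numbers
$$\alpha_n\pm i\omega_n=\frac{\sqrt{a^2\pm4\pi i\,ns^2/T}-a}{s^2},\qquad n\ge1 .$$
Both $\alpha_n$ and $\omega_n$ are strictly increasing in $n$.

**Theorem 4.3.** *Let $T>0$ be constant and $\theta<\theta_c$. There are $n\ge1$, $A>0$ and $\vartheta$, independent of $d$, such that (3.2) holds with $\alpha=\alpha_n$ and $p(y)=A\cos(\omega_ny+\vartheta)$. The number of sign changes of $b_d-\beta$ on $[L,d-L]$ is at least*
$$\frac{\gamma d}{\pi}\,\min\Bigl\{1,\frac{\omega_1}{\alpha_1+\gamma}\Bigr\}-C .$$

*Proof.* Each vertical line contains at most one conjugate pair of $Z$, which gives the form of $p$. Counting the extrema of $p$ in the range (3.3) yields at least $\gamma d\,\omega_n/(\pi(\alpha_n+\gamma))-C$ sign changes. With $Y=s^2\omega_n$,
$$\frac{\omega_n}{\alpha_n+\gamma}=\frac{Y}{\sqrt{a^2+Y^2}+\mu(\beta)} .$$
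The derivative in $Y$ has the sign of $a^2+\mu(\beta)\sqrt{a^2+Y^2}$. So the quotient is either increasing, or first increasing and then decreasing to its limit $1$. In both cases it is at least $\min\{1,\omega_1/(\alpha_1+\gamma)\}$. ∎

For the parameters $\eta=3$, $\sigma=2$ and $r=0.3$ used in [4], we have $\theta_c\approx6.38$. With $\theta=4$ and $T=1$ we find $\beta\approx0.435$, $\gamma=2.3$ and $\alpha_1+i\omega_1\approx1.72+2.74i$. This gives at least $0.49d-C$ sign changes.

As $T\to0$, the coefficient of $d$ in Theorem 4.3 tends to $\gamma/\pi$, although $C$ depends on $T$. Frequent inspection therefore does not remove the oscillation. It does damp it strongly, since $\alpha_1\sim\sqrt{2\pi/T}/s$.

As $T\to\infty$, we have $\alpha_1\sim2\pi^2s^2/(a^3T^2)$ and $2\pi/\omega_1\sim(\theta-\eta)T$. The longest possible wavelength is then asymptotically the amount by which the drawdown grows during one period of full reinsurance.

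## Appendix

*Proof of Lemma 2.3.* Put $H=1-M\circ w$. We use that $|M(x)|<1$ for $\operatorname{Re}x<0$, and that
$$\operatorname{Re}w(\xi+i\omega)=w(\xi)-\tfrac12s^2\omega^2 .$$

(1) We have $w<0$ on $(-\gamma,0)$. So the only zero of $H$ in $-\gamma<\operatorname{Re}\kappa\le0$ is $\kappa=0$. It is simple and is cancelled by the factor $\kappa$ in $R$. For $\operatorname{Re}\kappa>0$,
$$R(\kappa)=-\frac{\sigma^2\beta\kappa(\gamma+\kappa)}{a+s^2\kappa}\,\frac{H'(\kappa)}{H(\kappa)},$$
which has a simple pole at each zero of $H$. These zeros satisfy $\operatorname{Re}w(\kappa)\ge0$, and hence
$$|\operatorname{Im}\kappa|\le C(1+\operatorname{Re}\kappa),\qquad\kappa\in Z.\tag{A.1}$$
Thus a vertical strip contains only finitely many of them.

(2) In the stated region, $\operatorname{Re}w(\kappa)\le-s^2\omega^2/4\le-1$. Therefore $|H(\kappa)|\ge1-M(-1)$, and the bound follows. Its integral is a multiple of $\mathbb E[T^{-1/2}]$. It vanishes at infinity by bounded convergence.

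(3) The function $H$ is entire of finite order. Let $\kappa_j$ be its non-zero zeros, repeated according to multiplicity. By Hadamard's factorisation theorem, there are an integer $k\ge0$ and a polynomial $P$ such that $\sum|\kappa_j|^{-k-1}<\infty$ and
$$\frac{H'(\kappa)}{H(\kappa)}=\frac1\kappa+P(\kappa)+\sum_j\frac{(\kappa/\kappa_j)^k}{\kappa-\kappa_j}.$$
Consider the disc $|\kappa|\le\varrho$, where $\varrho\ge1$. The terms with $|\kappa_j|>2\varrho$ have sum $O(\varrho^k)$. There are $O(\varrho^{k+1})$ other terms, and the modulus of each has area integral $O(\varrho^{k+1})$. So the area integral of $|R|$ over $[n,n+1]\times[-Cn,Cn]$ grows at most polynomially in $n$. Fubini's theorem and (2) give the assertion.

(4) Suppose that the sum is finite. By (A.1), $\sum_{\kappa\in Z}|\kappa|^{-1}<\infty$. Each zero $x\ne0$ of $1-M$ has $\operatorname{Re}x\ge0$. It equals $w(\kappa)$ for $\kappa=(\sqrt{a^2+2s^2x}-a)/s^2\in Z$, and $|\kappa|\le C|x|^{1/2}$. As the multiplicities are bounded, $\sum|x_j|^{-1/2}<\infty$, where these zeros $x_j$ are repeated according to multiplicity. Hadamard's theorem gives
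$$1-M(x)=x\,e^{P(x)}\prod_j(1-x/x_j)$$
with a polynomial $P$.

On any ray from the origin in the open left half-plane, $x/x_j$ stays in a closed sector that does not contain $1$. Hence $\bigl|\log|1-x/x_j|\bigr|\le C|x/x_j|^{1/2}$ there. Since $M\to0$ along each such ray, $\operatorname{Re}P(x)=O(|x|^{1/2})$ on all of them, so $P$ is constant. Then $\log|1-M(x)|\le Cx^{1/2}$ for large real $x$. This contradicts Jensen's inequality $M(x)\ge e^{x\mathbb E[T]}$. ∎
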